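# UNKNOWN SIGNS OF GENERALIZED DEMIMETRIC MAPPINGS AND CYCLIC MONOTONICITY IN HIERARCHICAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the variational inequality for a Lipschitz continuous, strongly monotone operator $F$ over the common fixed points of $m$ generalized demimetric mappings. Bounds on the moduli of their constants are known, as is a bound $R$ on the distance from the zero of $F$ to the feasible set, but the signs of the constants are not. We ask how many evaluations of the mappings a deterministic method needs to make the residuals and the Minty gap small. If $F$ is cyclically quasimonotone of order $2^{m+1}$, then a number polynomial in $R/\varepsilon$ gives residuals at most $\varepsilon$ and a nonpositive gap. If it is not, and the space has dimension at least $2^{m+1}$, then for some $R$ and all small tolerances no finite number suffices for all instances. As an application of the same methods, we show that in infinite dimension an approximate common fixed point costs $(2^{m-1}+o(1))R^2/\varepsilon^2$ evaluations for fixed $m$ as $\varepsilon\to0$.

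**Keywords.** Hierarchical variational inequality; Generalized demimetric mappings; Cyclic quasimonotonicity; Oracle complexity.

## 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space, and $F:\mathcal H\to\mathcal H$ is $l$-Lipschitz continuous and $\delta$-strongly monotone. For a nonempty closed convex set $C$, the variational inequality $VI(C,F)$ asks for
$$u\in C\quad\text{with}\quad\langle Fu,p-u\rangle\ge0,\qquad\forall p\in C.$$
The problem is called hierarchical when $C$ is a set of common fixed points, accessible only through the mappings. Yamada [1] solved it for nonexpansive mappings by the hybrid steepest-descent method. The following wider class is due to Kawasaki and Takahashi [2].

**Definition 1.1.** Let $\zeta\ne0$. A mapping $T:\mathcal H\to\mathcal H$ with a fixed point is *$\zeta$-generalized demimetric* if
$$\zeta\langle x-p,x-Tx\rangle\ge\|x-Tx\|^2,\qquad\forall x\in\mathcal H,\ p\in Fix(T).$$

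Eslamian [3] gave a strongly convergent inertial algorithm for the hierarchical problem with finitely many such mappings. It multiplies each displacement $T^{(i)}x-x$ by the sign of the corresponding constant $\zeta^{(i)}$. Positive constants give the familiar demicontractive inequality, so the sign is exactly what Definition 1.1 adds. This suggests a question: *what is lost when the signs are not given?*

One could try all $2^m$ sign vectors, but one must then decide which result to return. We show that the possibility of making this decision, within a bounded number of evaluations, depends on the upper-level operator $F$. We measure accuracy by the residuals $\|x-T^{(i)}x\|$ and by the Minty gap, the usual optimality measure for hierarchical problems (see [4, Definition 2.1]).

Suppose that the sign vector is known to lie in a set of $r$ candidates, and that $\dim\mathcal H\ge2r$. Our main result, Theorem 3.1, shows that the deterministic complexity is finite for all radii and tolerances if and only if there are no points $p_1,\dots,p_n,\ p_{n+1}=p_1$, with $n\le2r$, such that
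$$\langle Fp_j,p_{j+1}-p_j\rangle>0,\qquad j=1,\dots,n.$$
When the signs are known, $r=1$ and monotonicity excludes such points. Each unknown sign doubles the length of the cycles that must be excluded. In infinite dimension, only gradients pass the test for every $m$ and every constant shift of $F$ (Corollary 3.1). We also determine the leading term of the cost of an approximate common fixed point in infinite dimension: the first unknown sign is asymptotically free, and each further one doubles the cost (Theorem 4.2).

Let us mention the closest earlier work. Cyclic quasimonotonicity was introduced by Daniilidis and Hadjisavvas [5], and cyclic monotonicity of finite order is studied in [6, 7]. Lassonde [8], following John, characterized monotonicity by the solvability of Minty inequalities for all shifts of the operator. Complexity bounds for hierarchical problems with a monotone lower level are given and surveyed in [4]. There the orientation of the lower-level operator is known, and no cyclic condition is needed. Our algorithm builds on Haugazeau's outer approximations [9]. Our lower bounds use resisting oracles in the sense of Nemirovski and Yudin [10]; see [11, Theorem 4.1] for the construction with a known orientation. We are not aware of earlier lower bounds caused by unknown signs.

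## 2. PRELIMINARIES

Let $z$ be the unique zero of $F$, and put $L=l/\delta\ge1$. We write $p\to q$ when $\langle Fp,q-p\rangle>0$.

**Definition 2.1.** A *cycle* of length $n$ is a chain $p_1\to p_2\to\dots\to p_n\to p_1$. The operator $F$ is

- *$k$-cyclically quasimonotone* if it has no cycle of length at most $k$;
- *$k$-cyclically monotone* if $\sum_{j=1}^n\langle Fp_j,p_{j+1}-p_j\rangle\le0$ for all $n\le k$ and all points $p_1,\dots,p_n,\ p_{n+1}=p_1$.

If $T$ is $\zeta$-generalized demimetric and $|\zeta|\le\bar\zeta$, then $I-(I-T)/\bar\zeta$ has the same fixed points and is $\operatorname{sign}(\zeta)$-generalized demimetric. We assume that such bounds are known and that this normalization has been made. Recall that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to0$ imply $Tx=x$.

**Definition 2.2.** Let $\emptyset\neq\Sigma\subset\{-1,1\}^m$ and $R>0$. An *instance* is a family $T^{(1)},\dots,T^{(m)}$ such that

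- for some $\sigma\in\Sigma$, each $T^{(i)}$ is $\sigma_i$-generalized demimetric;
- each $I-T^{(i)}$ is demiclosed at zero;
- $\Omega=\bigcap_iFix(T^{(i)})$ contains a point within distance $R$ of $z$.

For $\varepsilon>0$ and $\eta\ge0$, a point $x$ is an *$(\varepsilon,\eta)$-solution* if
$$\max_i\|x-T^{(i)}x\|\le\varepsilon\tag{2.1}$$
and
$$\langle Fp,x-p\rangle\le\eta,\qquad\forall p\in\Omega.\tag{2.2}$$

The set $\Omega$ is closed and convex [2]. By Minty's lemma, conditions (2.1) and (2.2) with $\varepsilon=\eta=0$ characterize the solution of $VI(\Omega,F)$.

A *method* is deterministic and knows $F,\Sigma,R,\varepsilon,\eta$. One *evaluation* gives it all the values $T^{(i)}x$ at a point $x$ of its choice; all other computations are free. We require the method to return an evaluated point, which costs at most one extra evaluation.

Let $Q(F,\Sigma,R,\varepsilon,\eta)$ be the least $K$ such that some method finds an $(\varepsilon,\eta)$-solution of every instance with at most $K$ evaluations. We put $Q=\infty$ if there is no such $K$. Define $Q_0(\Sigma,R,\varepsilon)$ in the same way, requiring only (2.1). Throughout,
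$$N=R^2/\varepsilon^2.$$

**Lemma 2.1.** *For a nonempty closed convex set $C$, the problem $VI(C,F)$ has a unique solution $u$, and $\|u-z\|\le L\operatorname{dist}(z,C)$.*

*Proof.* Existence and uniqueness are classical (see [1]). For $p\in C$,
$$\delta\|u-z\|^2\le\langle Fu,u-z\rangle\le\langle Fu,p-z\rangle\le l\|u-z\|\|p-z\|.\qquad\square$$

The next lemma is Hilbert's inequality [12], applied coordinatewise and combined with the Cauchy–Schwarz inequality.

**Lemma 2.2.** *For $f_1,\dots,f_M,y_1,\dots,y_M\in\mathcal H$,*
$$\Big|\sum_{j\ne k}\frac{\langle f_j,y_k\rangle}{k-j}\Big|\le\pi\Big(\sum_j\|f_j\|^2\Big)^{1/2}\Big(\sum_k\|y_k\|^2\Big)^{1/2}.$$

**Lemma 2.3.** *Let $\sigma\in\{-1,1\}$ and $p\in\mathcal H$. Suppose that distinct points $x_1,\dots,x_K$ and vectors $g_1,\dots,g_K$ satisfy*
$$\sigma\langle x_t-p,g_t\rangle>\|g_t\|^2,\qquad t=1,\dots,K.$$
*Then there is a Lipschitz continuous $\sigma$-generalized demimetric mapping $T$ such that $Fix(T)=\{p\}$, $I-T$ is demiclosed at zero, and $x_t-Tx_t=g_t$ for all $t$.*

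*Proof.* Choose disjoint closed balls $B_t$, centered at $x_t$, on which $\sigma\langle x-p,g_t\rangle>\|g_t\|^2$. Then $g_t\neq0$ and $p\notin B_t$. Take Lipschitz functions $\varphi_t:\mathcal H\to[0,1]$ supported in $B_t$ with $\varphi_t(x_t)=1$, and put
$$Gx=\sigma(x-p)+\sum_t\varphi_t(x)\big(g_t-\sigma(x-p)\big),\qquad T=I-G.$$
Then $G$ is Lipschitz continuous, $Gp=0$ and $Gx_t=g_t$.

The set $\{g:\sigma\langle x-p,g\rangle\ge\|g\|^2\}$ is convex. It contains $\sigma(x-p)$, and it contains $g_t$ when $x\in B_t$. Hence it contains $Gx$.

On $B_t$ we have $\|x-p\|\ge\|g_t\|$, and therefore $\sigma\langle x-p,Gx\rangle\ge\|g_t\|^2$. Outside the balls, $\|Gx\|=\|x-p\|$. Thus $\|Gx\|\ge\mu\|x-p\|$ on $\mathcal H$ for some $\mu>0$. This gives $Fix(T)=\{p\}$ and the demiclosedness. $\square$

## 3. THE ALGORITHM AND ITS COMPLEXITY ANALYSIS

The algorithm keeps one outer approximation for each candidate sign vector.

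**Algorithm 3.1.** Start with $C_\sigma=\mathcal H$ for all $\sigma\in\Sigma$.

1. Let $\mathcal A$ consist of those $\sigma$ for which $C_\sigma$ contains a point within distance $R$ of $z$. For $\sigma\in\mathcal A$, let $u_\sigma$ solve $VI(C_\sigma,F)$.
2. Select $\sigma\in\mathcal A$ such that $\langle Fp,u_\sigma-p\rangle\le0$ for all $p\in\bigcup_{\tau\in\mathcal A}C_\tau$. Put $x=u_\sigma$.
3. Evaluate $g_i=x-T^{(i)}x$ for all $i$. If $\max_i\|g_i\|\le\varepsilon$, return $x$. Otherwise replace $C_\sigma$ by
$$\{p\in C_\sigma:\ \sigma_i\langle x-p,g_i\rangle\ge\|g_i\|^2,\ i=1,\dots,m\}$$
and go to Step 1.

**Theorem 3.1.** *Let $r=|\Sigma|$.*

*(i) Suppose that $F$ is $2r$-cyclically quasimonotone and $0<\varepsilon\le R$. Then Algorithm 3.1 is well defined and returns an $(\varepsilon,0)$-solution after at most $r(12L^3N)^\gamma$ evaluations, where $\gamma$ depends only on $L$.*

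*(ii) Suppose that $F$ is not $2r$-cyclically quasimonotone and $\dim\mathcal H\ge2r$. Then there are $R,c>0$ such that*
$$Q(F,\Sigma,R,\varepsilon,\eta)=\infty\qquad\text{for all }0<\varepsilon<c/2,\ 0\le\eta<c.$$
*This remains true if only Lipschitz continuous mappings with a unique fixed point are admitted.*

With $m$ completely unknown signs, the critical order is $2r=2^{m+1}$. The proof uses three lemmas. The first justifies Step 2.

**Lemma 3.1.** *Let $F$ be $2r$-cyclically quasimonotone. Let $C_1,\dots,C_r$ be nonempty closed convex sets, and let $u_k$ solve $VI(C_k,F)$. Then some $u_k$ satisfies $\langle Fp,u_k-p\rangle\le0$ for all $p\in C_1\cup\dots\cup C_r$.*

*Proof.* Otherwise, for every $k$ there are an index $f(k)$ and a point $q\in C_{f(k)}$ with $q\to u_k$. The map $f$ has a periodic orbit, of length $n\le r$ say. After renumbering, we obtain points $q_k\in C_k$ with $q_k\to u_{k+1}$, where $k$ is taken modulo $n$.

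Put $u_k'=u_k+t(q_k-u_k)$, with $t\in(0,1)$ so small that $q_k\to u'_{k+1}$ for all $k$. Since $\langle Fu_k,q_k-u_k\rangle\ge0$, strong monotonicity gives
$$\langle Fu_k',q_k-u_k'\rangle\ge(1-t)t\delta\|q_k-u_k\|^2.$$
Thus either $u_k'\to q_k$ or $u_k'=q_k$. Omitting the repetitions from $u_1',q_1,\dots,u_n',q_n$ leaves a cycle of length at most $2r$, a contradiction. $\square$

The second lemma bounds the number of times one candidate can be selected. We make no attempt to optimize the exponent.

**Lemma 3.2.** *Let $N\ge1$. Suppose that $\|u_j-z\|\le LR$ for $j=1,\dots,n$, and that*
$$\langle Fu_j,u_k-u_j\rangle\ge0,\qquad\|u_k-u_j\|>\varepsilon\qquad(j<k).$$
*Then $n\le(12L^3N)^\gamma$, where $\gamma$ depends only on $L$.*

*Proof.* Put $a_{jk}=\langle Fu_j,u_k-u_j\rangle$ and, for $j<k$,
$$D_{jk}=a_{jk}+\delta\|u_k-u_j\|^2.$$
Strong monotonicity gives $D_{jk}\le-a_{kj}$. For $j<i<k$, using $a_{ik}\ge0$, we obtain
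$$D_{ji}\le\langle Fu_i,u_i-u_j\rangle\le\langle Fu_i,u_k-u_j\rangle\le a_{jk}+l\|u_i-u_j\|\|u_k-u_j\|\le\tfrac12D_{ji}+L^2D_{jk}.$$
Hence
$$D_{ji}\le2L^2D_{jk}\qquad(j<i\le k).\tag{3.1}$$

Let $H_k=1+\frac12+\dots+\frac1k$ and $H_0=0$. Fix $M$ with $H_M>1+76L^5$. Take any $M$ of the points and renumber them $1,\dots,M$ in their original order. We claim that $D_{t,t+1}\le D_{1M}/2$ for some $t$.

Suppose not, and put $s=D_{1M}>0$. By (3.1), $D_{jk}\ge s/(4L^2)$ for all $j<k$. Consequently,
$$S:=\sum_{j\ne k}\frac{a_{jk}}{k-j}\ge\sum_{j<k}\frac{D_{jk}}{k-j}\ge\frac{s}{4L^2}M(H_M-1).\tag{3.2}$$
With $y_j=u_j-u_1$ and $f_j=Fu_j-Fu_1$, we have
$$a_{jk}=\langle f_j,y_k\rangle+a_{1k}-a_{1j}-\langle f_j,y_j\rangle.$$
By (3.1), $0\le a_{1j}\le2L^2s$ and $\delta\|y_j\|^2\le2L^2s$, so that $\|f_j\|\|y_k\|\le2L^3s$. By Lemma 2.2, the first term contributes at most $2\pi ML^3s$ to $S$. Each of the other three terms depends on one index only and is bounded by $2L^3s$. Since
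$$\sum_{j=1}^M|H_{M-j}-H_{j-1}|\le\sum_{j=1}^M\big[(H_M-H_{M-j})+(H_M-H_{j-1})\big]=2M,$$
each of them contributes at most $4ML^3s$. Thus $S\le19ML^3s$. This contradicts (3.2) and proves the claim.

Return to the original numbering, where $\delta\varepsilon^2<D_{jk}\le6\delta L^3R^2$. Let $h=\lceil\log_2(6L^3N)\rceil$, and suppose that $n>(M-1)^h$. Apply the claim to $M$ equally spaced indices from $1$ to $1+(M-1)^h$, then to $M$ equally spaced indices in the resulting subinterval, and so on. After $h$ steps we find $D_{j,j+1}\le2^{-h}6\delta L^3R^2\le\delta\varepsilon^2$, which is impossible. Hence $n\le M^h\le(12L^3N)^{\log_2M}$. $\square$

The third lemma turns a short cycle into competing hypotheses about the signs and the fixed point. At any point $x$, either a large residual is compatible with all the hypotheses, or $x$ has a large gap under one of them.

**Lemma 3.3.** *Under the assumptions of Theorem 3.1(ii), there are $n\le2r$, vectors $\sigma^1,\dots,\sigma^n\in\Sigma$, a number $c>0$, and a nonempty bounded open set $U\subset\mathcal H^n$ of affinely independent tuples with the following property. For every $q\in U$ and $x\in\mathcal H$, at least one of the following holds:*

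*(A) there are $i$ and $v$ with $\|v\|\le1/c$ and $\sigma_i^j\langle q_j-x,v\rangle\ge1$ for all $j$;*

*(B) there is $j$ such that $\langle Fq_j',x-q_j'\rangle\ge c$ for every $q'\in U$.*

*Proof.* Take a cycle $p_1,\dots,p_n$ of least possible length, so that $n\le2r$. Cycles persist under small perturbations, so we may assume that the points are affinely independent. Put $a_{jk}=\langle Fp_j,p_k-p_j\rangle$, with indices modulo $n$. Then
$$a_{j,j+1}>0,\qquad a_{jj}=0,\qquad a_{jk}\le0\quad(k\ne j+1),\tag{3.3}$$
because any other arrow $p_j\to p_k$ would give a shorter cycle. Split the indices into consecutive blocks $\{1,2\},\{3,4\},\dots$, the last possibly a singleton. There are at most $r$ blocks. Give them distinct labels from $\Sigma$, and let $\sigma^j$ be the label of the block containing $j$.

For $\mu\in\mathbb R^n$, define
$$P_i^\pm(\mu)=\sum_k\max\{\pm\sigma_i^k\mu_k,0\},\qquad
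\psi(\mu)=\max\Big\{\max_i\min\{P_i^+(\mu),P_i^-(\mu)\},\ \max_j\sum_ka_{jk}\mu_k\Big\}.$$
We claim that $\psi(\mu)>0$ whenever $\mu\ne0$ and $\sum_k\mu_k\ge0$.

Indeed, suppose that $\min\{P_i^+,P_i^-\}=0$ for every $i$. Then all indices $k$ with $\mu_k>0$ have the same label, and there is at least one such index. So, for some $j$, these indices lie in $\{j,j+1\}$ and $\mu_{j+1}>0$. By (3.3),
$$\sum_ka_{jk}\mu_k\ge a_{j,j+1}\mu_{j+1}>0.$$
This proves the claim. By compactness and homogeneity, there is $\kappa\in(0,1]$ with
$$\psi(\mu)\ge\kappa\|\mu\|_1\qquad\text{whenever }\sum_k\mu_k\ge0.\tag{3.4}$$

Choose a small open neighborhood $U$ of $(p_1,\dots,p_n)$ and constants $\Lambda,B>0$ such that, for all $q,q'\in U$:

- the points $q_k$ are affinely independent, and every affine function on their affine hull with values in $[-1,1]$ at these points has a gradient of norm at most $\Lambda$;
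- $\|Fq_j'\|\le B$ and $|\langle Fq_j',q_k-q_j'\rangle-a_{jk}|\le\kappa/4$ for all $j,k$.

Given $q\in U$ and $x$, write $x=\bar x+w$, where $\bar x=\sum_k\mu_kq_k$ is the projection of $x$ onto the affine hull and $\sum_k\mu_k=1$. There are three cases.

*Case 1: $\|w\|\ge\kappa\|\mu\|_1/(4B)$.* Let $f$ be the affine function on the hull with $f(q_k)=\sigma_1^k$, and let $v_0$ be its gradient. The vector $v=v_0-f(\bar x)w/\|w\|^2$ satisfies $\langle q_k-x,v\rangle=\sigma_1^k$ for all $k$. Since $|f(\bar x)|\le\|\mu\|_1$, we have $\|v\|\le\Lambda+4B/\kappa$.

*Case 2: $\min\{P_i^+,P_i^-\}\ge\kappa\|\mu\|_1$ for some $i$.* Put $h_k=\|\mu\|_1/P_i^+$ if $\sigma_i^k\mu_k\ge0$, and $h_k=\|\mu\|_1/P_i^-$ otherwise. Then $1\le h_k\le1/\kappa$. The affine function with $f(q_k)=\sigma_i^kh_k$ satisfies $f(\bar x)=\|\mu\|_1-\|\mu\|_1=0$. Its gradient $v$ therefore satisfies $\sigma_i^k\langle q_k-x,v\rangle=h_k\ge1$ and $\|v\|\le\Lambda/\kappa$.

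*Case 3: neither of the above holds.* By (3.4), some $j$ satisfies $\sum_ka_{jk}\mu_k\ge\kappa\|\mu\|_1$. For every $q'\in U$,
$$\langle Fq_j',x-q_j'\rangle=\sum_k\mu_k\langle Fq_j',q_k-q_j'\rangle+\langle Fq_j',w\rangle\ge\Big(\kappa-\frac\kappa4-\frac\kappa4\Big)\|\mu\|_1\ge\frac\kappa2.$$

The lemma follows with $c=\min\{\kappa/2,\ \kappa/\Lambda,\ (\Lambda+4B/\kappa)^{-1}\}$. $\square$

*Proof of Theorem 3.1.* (i) Let $\sigma^*$ be the true sign vector. By Definition 1.1, $\Omega\subset C_{\sigma^*}$ at all times, so $\sigma^*\in\mathcal A$. Step 2 is possible by Lemma 3.1, and the selected point satisfies (2.2) with $\eta=0$. Any returned point is therefore an $(\varepsilon,0)$-solution.

Let $u_1,\dots,u_n$ be the points evaluated when a fixed $\sigma$ is selected. Lemma 2.1 gives $\|u_j-z\|\le LR$. Let $j<k$. Since $C_\sigma$ decreases, $\langle Fu_j,u_k-u_j\rangle\ge0$. Moreover, $u_k$ satisfies the inequalities added at $u_j$, where some $\|g_i\|>\varepsilon$. Hence $\|u_k-u_j\|\ge\|g_i\|>\varepsilon$. Lemma 3.2 bounds $n$, and summing over $\Sigma$ proves (i).

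(ii) Take $U$, $c$ and $\sigma^j$ from Lemma 3.3. Choose $R$ so that $\|q_j-z\|\le R$ for all $q\in U$ and all $j$. Fix a method and a number $K$. We answer up to $K$ evaluations while maintaining a tuple $q\in U$ such that every evaluated point $x$, with its answers $g_i=x-T^{(i)}x$, satisfies
$$\sigma_i^j\langle x-q_j,g_i\rangle>\|g_i\|^2\qquad\text{for all }i,j.\tag{3.5}$$

A repeated point receives its earlier answers. Let $x$ be a new point. The affine hull of the $q_j$ has dimension $n-1<\dim\mathcal H$. By an arbitrarily small translation of $q$, we can arrange that $x$ lies outside this hull. Such a translation keeps $q$ in $U$ and preserves the finitely many earlier inequalities (3.5).

The vectors $q_j-x$ are now linearly independent. For each $i$, the closed convex set
$$\{v:\ \sigma_i^j\langle q_j-x,v\rangle\ge1\text{ for all }j\}$$
is thus nonempty. Let $v_i\neq0$ be its element of least norm, and answer $g_i=-v_i/(2\|v_i\|^2)$. The left side of (3.5) is then at least $2\|g_i\|^2$, so (3.5) holds.

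Let $q'$ be the final tuple. By Lemma 2.3, for each $j$ there is an instance with sign vector $\sigma^j$ and $\Omega=\{q_j'\}$ that produces exactly these answers. Suppose that the method has returned a point $x$. Apply Lemma 3.3 to $x$ and the tuple used when $x$ was first answered. In case (A), some $\|g_i\|=1/(2\|v_i\|)\ge c/2>\varepsilon$, so (2.1) fails on all these instances. In case (B), (2.2) fails on one of them. Thus $Q>K$ for every $K$. $\square$

**Remark 3.1.** Part (ii) excludes a bound that is uniform over instances. It does not exclude convergent algorithms, or stopping times that depend on the instance. The Lipschitz constants of the mappings constructed in the proof may depend on the method and on $K$.

The passage from all shifts of an operator to monotonicity in the next result is in the spirit of [8].

**Corollary 3.1.** *Let $r=|\Sigma|$ and $\dim\mathcal H\ge2r$. Then $Q(F-b,\Sigma,R,\varepsilon,\eta)$ is finite for all $b\in\mathcal H$ and all $R,\varepsilon,\eta>0$ if and only if $F$ is $2r$-cyclically monotone. If $\mathcal H$ is infinite-dimensional, this holds with $\Sigma=\{-1,1\}^m$ for every $m$ if and only if $F$ is the gradient of a convex function.*

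*Proof.* Cyclic monotonicity of order $2r$ is invariant under shifts and implies cyclic quasimonotonicity of the same order. Sufficiency therefore follows from Theorem 3.1(i), after decreasing $\varepsilon$ if necessary.

Conversely, suppose that $S=\sum_{j=1}^n\langle Fp_j,p_{j+1}-p_j\rangle>0$ with $n\le2r$. We may assume that the points are affinely independent. Then there is $b$ with
$$\langle Fp_j-b,p_{j+1}-p_j\rangle=S/n\qquad(j=1,\dots,n-1).$$
Summation shows that this also holds for $j=n$. So $F-b$ has a cycle of length $n$, and Theorem 3.1(ii) applies.

Finally, Rockafellar's theorem [13] states that an operator which is cyclically monotone of every order is contained in the subdifferential of a proper lower semicontinuous convex function. As $F$ is continuous and defined everywhere, it is then the gradient of this function. Conversely, gradients of convex functions are cyclically monotone of every order. $\square$

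## 4. APPLICATIONS

### 4.1. The hierarchical minimization problem

For gradients, Step 2 reduces to a comparison of function values.

**Theorem 4.1.** *Let $F=\nabla\Phi$. If Step 2 of Algorithm 3.1 selects $\sigma\in\mathcal A$ with the least value $\Phi(u_\sigma)$, then the algorithm stops after at most $|\Sigma|\lceil LN\rceil$ evaluations. It returns an $(\varepsilon,0)$-solution $x$ with $\Phi(x)\le\min_\Omega\Phi$.*

*Proof.* The point $u_\tau$ minimizes $\Phi$ on $C_\tau$. For $p\in C_\tau$ and $\tau\in\mathcal A$, convexity gives
$$\langle Fp,u_\sigma-p\rangle\le\Phi(u_\sigma)-\Phi(p)\le0,$$
so the selection is admissible. Every selected point $x$ satisfies
$$\Phi(z)\le\Phi(x)\le\min_\Omega\Phi\le\Phi(z)+lR^2/2.$$
Successive points $u,u'$ selected with the same $\sigma$ satisfy $\langle Fu,u'-u\rangle\ge0$ and $\|u'-u\|>\varepsilon$. Strong convexity gives $\Phi(u')>\Phi(u)+\delta\varepsilon^2/2$. Each $\sigma$ is therefore selected at most $\lceil LN\rceil$ times. $\square$

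### 4.2. The common fixed point problem

We now require only (2.1). With known signs, Theorem 4.1 for $F=I-z$ gives $Q_0\le\lceil N\rceil$. This is the perceptron bound, whose leading term is optimal in infinite dimension by the classical orthogonal construction (compare [11, Theorem 4.1]). Trying all sign vectors costs $2^m\lceil N\rceil$. Asymptotically, exactly half of this can be saved.

**Theorem 4.2.** *Let $\mathcal H$ be infinite-dimensional, $\Sigma=\{-1,1\}^m$ and $N\ge1$. Then*
$$2^{m-1}\big(N-m^{3/2}\sqrt N\big)\le Q_0(\Sigma,R,\varepsilon)\le2^{m-1}\big(N+5\sqrt N+2\big).$$

*Proof.* Translate so that $z=0$.

*Upper bound.* Rescale so that $\varepsilon=1$, and fix $p\in\Omega$ with $\|p\|^2\le N$. We treat the $2^{m-1}$ pairs $\{s,-s\}\subset\Sigma$ in turn, stopping as soon as a point satisfies (2.1). For each pair, start from $u_\pm=0$ and $A_\pm=0$.

When an evaluation at $x$ fails (2.1), choose $i$ such that $g_i=x-T^{(i)}x$ has norm greater than $1$, and put $e=-s_ig_i/\|g_i\|$. If the true sign vector is $\pm s$, then $\pm\langle p-x,e\rangle\ge1$. We project onto the corresponding half-spaces:
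$$d_\pm=\max\{0,\,1\mp\langle u_\pm-x,e\rangle\},\qquad u_\pm\leftarrow u_\pm\pm d_\pm e,\qquad A_\pm\leftarrow A_\pm+d_\pm^2.$$
If $\pm s$ is the true vector, then $\|u_\pm-p\|^2\le N-A_\pm$ throughout. Hence $A_\pm>N$ excludes $\pm s$.

While neither vector is excluded, we evaluate at
$$x=\frac{\lambda u_+-(1-\lambda)u_-}{2\lambda-1},\qquad\lambda\in[0,1]\setminus\{\tfrac12\}.$$
Since $\lambda(u_+-x)=(1-\lambda)(u_--x)$, every unsuccessful evaluation gives
$$\lambda d_++(1-\lambda)d_-\ge1.\tag{4.1}$$

We choose $\lambda$ by online gradient descent [14]. Let $\alpha=(6N)^{-1/2}<\frac12$ and $\lambda_1=0$. At step $k$, use $\lambda=\lambda_k$, except that $\lambda=\frac12+\alpha$ when $\lambda_k=\frac12$. Then put
$$\Delta_k=d_+-d_-,\qquad\lambda_{k+1}=P_{[0,1]}(\lambda_k-\alpha\Delta_k).$$

Suppose that $A_+,A_-\le N$ after $t$ unsuccessful steps. By (4.1), each step increases $A_++A_-$ by at least $1$, so $t\le2N$. Also $\sum_k\Delta_k^2\le A_++A_-\le2N$, whence $\sum_k|\Delta_k|\le2N$. For $\nu\in\{0,1\}$, summing the inequalities $(\lambda_{k+1}-\nu)^2\le(\lambda_k-\nu-\alpha\Delta_k)^2$ gives
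$$\sum_{k\le t}(\lambda_k-\nu)\Delta_k\le\frac1{2\alpha}+\alpha N.$$
Now sum (4.1), using $|\lambda-\lambda_k|\le\alpha$ and $d\le(1+d^2)/2$. For either sign,
$$t\le\sum_{k\le t}d_\pm+\frac1{2\alpha}+3\alpha N\le\frac{t+A_\pm}2+\sqrt{6N}.$$
Therefore $A_\pm\ge t-5\sqrt N$.

Suppose that step $t+1$ is the first to exclude a vector. If the other vector remains, we evaluate from then on at its own point $u_\pm$. Each failure increases its counter by $1$, so it is excluded after at most $N-t+5\sqrt N+1$ further failures. Thus one pair takes at most $N+5\sqrt N+2$ evaluations. The true vector is never excluded, which proves the upper bound.

*Lower bound.* Let $K$ be a positive integer with
$$k:=K/2^{m-1}<N-m^{3/2}\sqrt N.$$
Put $\beta^2=m^{3/2}/(2\sqrt N)$. Then $m^3/(4\beta^2)=N\beta^2$ and $k<N(1-2\beta^2)$, so that $(1+\beta^2)(k+m^3/(4\beta^2))<N$. We can therefore choose $\varepsilon'>\varepsilon$, $h>\varepsilon'\sqrt{1+\beta^2}$ and $\omega>0$ with
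$$h^2\Big(k+\frac{m^3}{4\beta^2}\Big)+4mK\omega^2\le R^2.\tag{4.2}$$

Fix orthonormal vectors $b_1,\dots,b_m$, and put $\rho=mh/(2\beta)$. For each $\sigma\in\Sigma$ we maintain a candidate fixed point $p_\sigma$, initially $\rho\sum_j\sigma_jb_j$.

Given a new point $x$, let $a_j=\langle x,b_j\rangle$ and $s_j=\operatorname{sign}a_j$, with $\operatorname{sign}0=1$. Choose $i$ with $|a_i|$ least. Put $\xi=|a_i|/\|a\|_1\le1/m$, with $\xi=0$ if $a=0$, and let
$$v'=b_i-\xi s_i\sum_js_jb_j.$$
Then $\langle x,v'\rangle=0$ and $\|v'\|^2=1-2\xi+m\xi^2\le1$. All changes of $p_\sigma$ will be orthogonal to $b_1,\dots,b_m$, so
$$\sigma_i\langle p_\sigma-x,\beta v'\rangle\ge\beta\rho\Big(1-\frac1m\Big|\sum_j\sigma_js_j\Big|\Big)\ge\begin{cases}h,&\sigma\ne\pm s,\\0,&\sigma=\pm s.\end{cases}\tag{4.3}$$

Take orthonormal vectors $e_1,\dots,e_m$ orthogonal to $x$, to the $b_j$, and to all such vectors taken at earlier steps. Put $v=e_i+\beta v'$, and answer
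$$g_i=-\varepsilon'v/\|v\|,\qquad g_j=-\omega e_j\quad(j\ne i).$$
Add $2\omega\sum_{j\ne i}\sigma_je_j$ to every $p_\sigma$. For $\sigma=\pm s$, add also $h\sigma_ie_i$; we say that this pair is *charged*. By (4.3), every $\sigma$ now satisfies
$$\sigma_i\langle x-p_\sigma,g_i\rangle\ge\frac{\varepsilon'h}{\sqrt{1+\beta^2}}>\|g_i\|^2,\qquad
\sigma_j\langle x-p_\sigma,g_j\rangle=2\omega^2>\|g_j\|^2\quad(j\neq i).$$
The inequalities from earlier steps persist, since the increments are orthogonal to all earlier answers.

After at most $K$ evaluations, some pair has been charged at most $k$ times. For $\sigma$ in that pair, (4.2) gives $\|p_\sigma\|\le R$. Lemma 2.3 provides an instance that produces these answers, and every evaluated point has a residual $\varepsilon'>\varepsilon$. Hence $Q_0>K$. $\square$

Since $Q\ge Q_0$, the lower bound applies to the hierarchical problem for every $F$. In particular, for $F=I-z$ in infinite dimension, with $m$ fixed and all signs unknown, Theorem 4.1 is optimal up to a factor $2+o(1)$ as $N\to\infty$.

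We close with a family of linear operators for which the threshold in Theorem 3.1 is explicit.

**Example 4.1.** Let $\mathcal H=\mathbb C^d$, regarded as a real Hilbert space, with $d\ge2^m$. Let $\Sigma=\{-1,1\}^m$ and $Fx=e^{\mathrm i\theta}x$, where $0\le\theta<\pi/2$. Then $F$ is $1$-Lipschitz continuous and $\cos\theta$-strongly monotone.

Writing $p_j=\sum_{k=0}^{n-1}e^{2\pi\mathrm ijk/n}c_k$, we have
$$\sum_{j=1}^n\langle Fp_j,p_{j+1}-p_j\rangle=n\sum_{k=0}^{n-1}\Big(\cos\Big(\frac{2\pi k}n-\theta\Big)-\cos\theta\Big)\|c_k\|^2.$$
This is nonpositive when $\theta\le\pi/n$, as is known from [6, 7]. When $\theta>\pi/n$, the points $p_j=e^{2\pi\mathrm ij/n}c_1$, with $c_1\ne0$, form a cycle. By Theorem 3.1, the complexity is finite for all radii and tolerances if and only if
$$\theta\le\frac{\pi}{2^{m+1}}.$$
For a single mapping on $\mathbb R^4$, every angle $\theta<\pi/2$ is tractable when the sign is known. When it is unknown, exactly the angles $\theta\le\pi/4$ are.
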